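# Dis-entangling Mixtures of Multi-Target Interventions: The Optimal Order of Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how detailed aggregate data must be in order to separate a mixture of perfect interventions on a known causal Bayesian network. Sinha et al. (2019) showed that one-variable marginals suffice when every intervention has at most one target. Kumar and Sinha (2021) allowed several targets, but used the joint distribution of all the variables.

We determine the order of marginals that is needed. Suppose the mixture has at most $m$ components, each with at most $r\ge2$ targets, and every target has at most $d$ parents. Under an assumption weaker than that of Kumar and Sinha, the worst-case order is exactly $(d+1)(r-1)+1$ when $m$ is large, and exactly $m$ when $m\le d+1$. For all $d,r,m$ it is within an absolute constant factor of
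$$(d+1)\min\Big\{r,\ \log_2\Big(1+\frac{m}{d+1}\Big)\Big\}.$$
The upper bounds are constructive and depend on neither the number of variables nor their ranges.

We also bound the error when marginals are only estimated. A reduction to noisy population recovery then gives a polynomial-time algorithm that works from samples.

## 1 Introduction

### 1.1 Motivation

A causal Bayesian network predicts how a system responds when some of its variables are forced to fixed values (Pearl 2009). If different units receive different unrecorded interventions, the data follow a mixture of interventional distributions. The mixing proportions tell us which interventions occurred and how often.

**Motivation from aggregate reporting.** An analyst often sees only tables that cross a few features at a time. Sinha et al. (2019) showed that one-feature tables are enough if each unit undergoes at most one change. But a visitor to a website may be affected by a redirect, a promotion and a faulty page together. A table grows exponentially with the number of features it crosses, so we want the least number that reveals such combinations.

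**Research problem.** Given the network, find the smallest $k$ for which the marginals of the mixture on sets of at most $k$ variables determine its components and proportions, and recover these efficiently.

**Caveat and assumptions.** Even a single variable gives a non-identifiable problem if all its values can be forced. We therefore assume that, whatever its parents do, each variable can take some value that no component forces. These values are unknown. One might then expect $r$-variable marginals to identify interventions with $r$ targets. This is false: two targets can require marginals on $d+2$ variables.

### 1.2 Our contributions

- We identify mixtures of multi-target interventions from marginals whose order does not depend on the size of the network (Theorem 1). The proof gives an algorithm (Corollary 1).
- We prove matching lower bounds (Theorem 2). They are exact for small and for large $m$, and tight up to an absolute constant for all $d,r,m$.
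- We give recovery guarantees from estimated marginals and from finitely many samples (Theorem 3).

### 1.3 Relevant prior work

Sinha et al. (2019) introduced the problem, solved the case $r=1$, and asked about more complicated interventions. Our Lemma 1 is their one-node argument in closed form.

The closest work is Kumar and Sinha (2021). They identify mixtures with arbitrary targets from the full joint distribution, assuming that the network is strictly positive and that one value of each variable is never forced. Their finite-sample study is by simulation. We borrow their plan of adding one node at a time, and their use of unforced values to obtain triangular systems. Bound (ii) in Theorem 1 is a direct refinement of their argument, while the other bounds need different tools. Kumar, Shiragur and Uhler (2024) give sample guarantees in the separate setting of linear Gaussian models.

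It is known that sparse distributions are determined by marginals of logarithmic order. Versions appear in Kahn, Linial and Samorodnitsky (1996), Kahle (2010), and Wigderson and Yehudayoff (2016). Chen and Moitra (2019) prove one for mixtures of subcubes, which correspond to networks of independent fair bits. We use the halving argument familiar from this literature, together with inverse probability weighting.

Our lower bounds use the weak degree of Aspnes, Beigel, Furst and Rudich (1994). Lemma 7 adapts the secret-sharing idea behind the private circuits of Ishai, Sahai and Wagner (2003). Our algorithm for samples calls that of De, Saks and Tang (2016).

### 1.4 Preliminaries

Write $[n]=\{1,\dots,n\}$. A network has variables $X_1,\dots,X_n$ in topological order. Variable $X_i$ has a finite range $C_i$, a parent set $pa(i)$, and a mechanism $p_i(a\mid w)$, where $w$ is a value of the parents. Put $q=\max_i|C_i|$.

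**Definition 1 (Mixture of interventions).** An *intervention* is a string $t\in\prod_i(C_i\cup\{*\})$. Its *targets* are the $i$ with $t_i\ne *$, and $|t|$ is their number. Its distribution is
$$P_t(x)=\prod_{i:\,t_i=*}p_i(x_i\mid x_{pa(i)})\prod_{i:\,t_i\ne *}\mathbf 1[x_i=t_i].$$
The all-$*$ string gives the observational distribution $P$. For a real function $c$ on interventions, put $P_c=\sum_t c(t)P_t$. A *mixture* is a probability distribution $\pi$ on interventions, and its *components* are the strings in its support. We write $P_{mix}=P_\pi$, and $T\sim\pi$ for the latent intervention.

The same notation applies to strings of length $j\le n$. For such a string $u$, the distribution $P_u$ is the law of $X_1,\dots,X_j$ under any extension of $u$. We write $u\preceq t$ if $t$ agrees with $u$ on every target of $u$. For a signed measure $\nu$ we write $\nu[h]=\sum_x\nu(x)h(x)$.

**Definition 2 (Order).** A marginal has *order* $k$ if it involves $k$ variables. For a signed measure $\nu$, let $\operatorname{ord}(\nu)$ be the least order of a nonzero marginal. The marginal of order zero is the total mass, and $\operatorname{ord}(0)=\infty$.

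Directly from the definition,
$$\operatorname{ord}(\nu+\nu')\ge\min\{\operatorname{ord}\nu,\operatorname{ord}\nu'\},\qquad \operatorname{ord}(\nu\otimes\nu')=\operatorname{ord}\nu+\operatorname{ord}\nu'.\tag{1}$$

### 1.5 Organization of the paper

Section 2 states the problem and proves the upper bounds. Section 3 shows that they are optimal. Section 4 treats estimates and samples, and Section 5 lists open questions. The lemmas are proved in the appendices.

## 2 Problem statement, assumptions and identifiability algorithm

**Problem 1.** We are given the network, oracle access to marginals of the distributions $P_t$, and the marginals of $P_{mix}$ of order at most $k$. Recover $\pi$, with $k$ as small as possible.

### 2.1 Identifiability issues

With one target per component, it is enough that every variable has an unforced value of positive marginal probability. With two targets this condition is too weak, even if the whole joint distribution is available.

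**Example 1.** Let $X_1$ be a fair bit. Let $X_2=1$ if $X_1=0$, and let $X_2$ be a fair bit otherwise. The mixtures
$$\tfrac13P_{11}+\tfrac23P_{**}\qquad\text{and}\qquad\tfrac13P_{1*}+\tfrac23P_{*1}$$
both give probabilities $\frac13,\frac16,\frac12$ to the outcomes $01,10,11$. Neither ever forces the value $0$, which has positive probability for both variables.

### 2.2 Assumptions to ensure identifiability

Let $E_i=\{a\in C_i:\Pr[T_i=a]=0\}$ be the set of values of $X_i$ that are never forced.

**Assumption 1.** For every $i$ and every parent value $w$, we have $p_i(E_i\mid w)>0$.

The positivity and exclusion assumptions of Kumar and Sinha imply Assumption 1. A node that is never targeted satisfies it automatically, even if that node is deterministic.

Call $\pi$ a *$(d,r,m)$-mixture* if it satisfies Assumption 1, has at most $m$ components, each component has at most $r$ targets, and each target has at most $d$ parents. Other nodes may have any number of parents. Throughout, $d\ge0$ and $r,m\ge1$.

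**Theorem 1 (Identifiability from low-order marginals).** On any network, two $(d,r,m)$-mixtures with the same marginals of order at most $k$ are equal, for each of the following choices of $k$:

- (i) $k=(d+1)(r-1)+1$;
- (ii) $k=m$;
- (iii) $k=\big\lfloor(d+1)\log_2\frac{4m}{d+1}\big\rfloor-1$, provided $m>d+1$.

**Proof.** We give deterministic procedures that recover any $(d,r,m)$-mixture from these marginals.

Put $Z_i=\{*\}\cup(C_i\setminus E_i)$, so that $T_i\in Z_i$. If $|Z_i|\ge2$, then node $i$ is a target and has at most $d$ parents. Define
$$\psi_{i,*}(x)=\frac{\mathbf 1[x_i\in E_i]}{p_i(E_i\mid x_{pa(i)})},\qquad \psi_{i,a}(x)=\mathbf 1[x_i=a]-p_i(a\mid x_{pa(i)})\,\psi_{i,*}(x)\quad(a\in C_i\setminus E_i).$$
For $a,t_i\in Z_i$ these functions satisfy
$$\mathbb E_{P_t}[\psi_{i,a}\mid X_1,\dots,X_{i-1}]=\mathbf 1[t_i=a].\tag{2}$$
Indeed, if $t_i=*$, then $\psi_{i,*}$ has conditional mean $1$ and the others have conditional mean $0$. If $t_i\neq *$, then $\psi_{i,*}=0$ and $\psi_{i,a}=\mathbf 1[t_i=a]$.

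Let $c$ be a real function on $Z_1\times\dots\times Z_j$. Its *slices* are the functions $c_a(u)=c(u,a)$ for $a\in Z_j$. A set $S\subseteq[j]$ is a *witness* for $c$ if $P_c$ has a nonzero marginal on $S$. The next three lemmas are proved in Appendix A.

**Lemma 1.** Suppose $b(a)=\alpha(a)+\beta p(a)$ on a finite set, with $\alpha,p\ge0$, and $\alpha(e)=0<p(e)$ for some $e$. Then $\beta=\min_{a:\,p(a)>0}b(a)/p(a)$. Thus $b$ and $p$ determine $\beta$ and $\alpha$.

**Lemma 2.** Let $u\in Z_1\times\dots\times Z_j$, and let $V$ be a set of strings $v$ in the same product with $v\not\preceq u$. One can construct an event $A$ on at most $|V|$ of the first $j$ variables such that $P_u(A)>0$ and $P_v(A)=0$ for all $v\in V$.

**Lemma 3.** Let $c\ne0$ be a function on $Z_1\times\dots\times Z_j$.

1. If $S$ is a witness for a slice of $c$, then $S\cup\{j\}\cup pa(j)$ is a witness for $c$.
2. If every string in the support of $c$ has at most $r$ targets, then $c$ has a witness of size at most $(d+1)(r-1)+1$.
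3. If the support of $c$ has size at most $s$, then for every integer $h\ge0$ there is a witness of size at most $h(d+1)+s/2^h-1$.

These witnesses can be found in polynomial time from the list of nonzero values of $c$.

We recover the law of $(T_1,\dots,T_j)$ by induction on $j$, and denote it also by $\pi$. The case $j=0$ is trivial. Suppose the law of $(T_1,\dots,T_{j-1})$ is known. It determines $E_1,\dots,E_{j-1}$, and its support $U$ has size at most $m$.

*Bound (ii), and bound (i) for $r=1$.* Process the strings $u\in U$ in nondecreasing order of $|u|$, finding all the weights $\pi(u,\cdot)$ for each. Let $V$ consist of the unprocessed strings other than $u$. None of them is $\preceq u$, so Lemma 2 gives an event $A$ on at most $m-1$ variables.

Subtract from $P_{mix}(A,X_j=a)$ the known contribution of the processed strings, and divide by $P_u(A)$. The result is
$$\pi(u,a)+\pi(u,*)\,P_{(u,*)}(X_j=a\mid A),\qquad a\in C_j.$$
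Assumption 1 gives $P_{(u,*)}(X_j\in E_j\mid A)>0$, so Lemma 1 recovers $\pi(u,\cdot)$. This uses marginals of order at most $m$.

If $r=1$, a string that already has a target can only be extended by $*$. We regard such strings as processed from the start. Then $V$ is empty, and order one suffices.

*Bound (i) for $r\ge2$, and bound (iii).* In both cases $k\ge d+1$. If node $j$ has more than $d$ parents, then $Z_j=\{*\}$. Otherwise we read
$$P_{mix}(X_j=a,X_{pa(j)}=w)=\Pr[T_j=a,X_{pa(j)}=w]+\Pr[T_j=*,X_{pa(j)}=w]\,p_j(a\mid w).$$
For each $w$, Lemma 1 recovers the first term on the right. Summing over $w$ gives $\Pr[T_j=a]$, and hence $Z_j$. If $Z_j=\{*\}$, the step is complete.

Otherwise introduce an unknown $y(u,a)$ for each $(u,a)\in U\times Z_j$ with at most $r$ targets. For any $S\subseteq[j]$, equating the marginals of $P_y$ and $P_{mix}$ on $S$ gives linear equations that $\pi$ satisfies.

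Start with no equations. While the homogeneous system has a solution $c\ne0$, find a witness $S$ for $c$ and add the equations for $S$. Each round lowers the dimension of the kernel. After at most $mq$ rounds, $\pi$ is the only solution.

It remains to bound $|S|$. For (i), use Lemma 3(2). For (iii), put $\kappa=m/(d+1)>1$ and $h=\lceil\log_2\kappa\rceil\ge1$. A nonzero slice of $c$ has support of size at most $m$. Apply Lemma 3(3) to it with $h-1$ in place of $h$, and then apply Lemma 3(1). This gives
$$|S|\le(d+1)\big(h+2\kappa/2^h\big)-1\le(d+1)(\log_2\kappa+2)-1.$$
The last step uses $\theta+2^{1-\theta}\le2$ for $\theta=h-\log_2\kappa\in[0,1]$. ∎

For $r=1$ the proof uses only $P(X_j\in E_j)>0$, so it recovers the theorem of Sinha et al. under their hypotheses. The uniqueness theorem of Kumar and Sinha follows from (ii). Counting the steps above gives the following.

**Corollary 1.** For each $k$ in Theorem 1, a deterministic algorithm recovers any $(d,r,m)$-mixture after reading at most $n(mq+1)$ marginals of $P_{mix}$, each of order at most $k$. It uses $\mathrm{poly}(n,m,q^k)$ arithmetic operations and oracle calls.

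## 3 Optimality of the order

Let $K(d,r,m)$ be the least $k$ such that, on every network, marginals of order at most $k$ distinguish all $(d,r,m)$-mixtures. It is nondecreasing in each argument, and $K(d,1,m)=1$.

**Theorem 2 (Optimal order).** Let $r\ge2$.

1. If $m\ge(d+3)^r$, then $K(d,r,m)=(d+1)(r-1)+1$.
2. If $m\le d+1$, then $K(d,r,m)=m$.
3. In all cases $\Lambda/11\le K(d,r,m)\le2\Lambda$, where $\Lambda=(d+1)\min\{r,\log_2(1+\frac m{d+1})\}$.

The lower bounds hold for strictly positive binary networks. For $d\ge2$, they also hold for networks, not necessarily positive or binary, in which *every* node has at most $d$ parents.

**Proof.** We build strictly positive binary networks. Targets take values in $\{0,1\}$ and are only ever forced to $1$, so Assumption 1 holds. Write $[x]$ for the intervention forcing node $x$ to $1$, and $I$ for no intervention. A product of interventions on disjoint sets of nodes means performing them together, and we extend this product bilinearly.

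Suppose $c\neq0$ and $\operatorname{ord}(P_c)\ge k\ge1$. Then $\sum_tc(t)=0$. After normalization, the positive and negative parts of $c$ are distinct mixtures with the same marginals of order less than $k$. So for a lower bound it suffices to construct such a $c$.

Positivity lets us write $P_c=g_cP$, where
$$g_c(x)=\sum_tc(t)\prod_{i:\,t_i=1}\frac{x_i}{p_i(1\mid x_{pa(i)})}.$$
For a real function $g$, define
$$\operatorname{wd}(g)=\max\{\operatorname{ord}(\nu):\operatorname{sign}\nu=\operatorname{sign}g\text{ pointwise}\}.$$
Thus $\operatorname{wd}(g_c)$ is the largest value of $\operatorname{ord}(fP_c)$ over functions $f>0$. The idea of the construction is that a further intervention downstream can simulate multiplication by $f$, in a way that takes $d+1$ variables to undo. The following lemmas are proved in Appendix B. All polynomials are multilinear.

**Lemma 4.** Let $g$ be a function of binary variables. Suppose every polynomial $h$ of degree less than $k$ with $hg\ge0$ pointwise satisfies $hg\equiv0$. Then $\operatorname{wd}(g)\ge k$.

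**Lemma 5 (Adding a layer).** Let $d\ge1$ and $N\in\{1,d+2\}$, and let $c$ be a combination on a strictly positive binary network. The network has a strictly positive binary extension, whose new nodes include $x_1,\dots,x_N$ with $d$ parents each, such that $c'=c\cdot(\sum_i[x_i]-NI)$ satisfies
$$\operatorname{ord}(P_{c'})\ge\min\{\operatorname{wd}(g_c)+1,\ \operatorname{ord}(P_c)+d+1\},$$
$$\operatorname{wd}(g_{c'})\ge\operatorname{wd}(g_c)+\begin{cases}1&N=1,\\ d+1&N=d+2.\end{cases}$$

**Lemma 6.** Let $x$ be a vector of bits and $u\in\{\pm1\}^L$, with $L\ge k$. If $\operatorname{sign}g(x,u)=\prod_lu_l$ whenever $x$ has fewer than $k$ zeros, then $\operatorname{wd}(g)\ge k$.

**Lemma 7.** Suppose a network has rational mechanisms, $\operatorname{ord}(P_c)\ge k$, and $V$ is a binary node that $c$ never targets. We can add untargeted nodes and replace the mechanism of $V$ so that $V$ and all new nodes have at most two parents. The mechanisms remain rational, and $\operatorname{ord}(P_c)\ge k$ still holds.

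First take $\ell$ independent fair bits and $c=\prod_{i\le\ell}([x_i]-I)$. This combination has $2^\ell$ terms, half of each sign, and $\operatorname{ord}(P_c)=\ell$ by (1). It shows that $K\ge1$ always. It also gives part 1, and inequality (3) below, when $d=0$. In the three constructions that follow we may therefore assume $d\ge1$.

*Part 1.* Start from the empty network and $c=I$, and add $r$ layers with $N=d+2$. By induction from Lemma 5, after $b\ge1$ layers,
$$\operatorname{wd}(g_c)\ge b(d+1),\qquad\operatorname{ord}(P_c)\ge(b-1)(d+1)+1.$$
The final combination has $(d+3)^r$ terms, each with at most $r$ targets. This matches Theorem 1(i).

*Part 2.* We may assume $M=m-1\ge1$. Take independent uniform roots $u_1,\dots,u_d\in\{\pm1\}$ with product $s$. Add children $x_1,\dots,x_M$ of these roots. Each equals $1$ with probability $1/(4M)$ if $s=1$, and with probability $1/2$ if $s=-1$.

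Let $c=\sum_i[x_i]-3MI$. If $x\ne0$, then $g_c\ge M$ when $s=1$ and $g_c\le-M$ when $s=-1$. Since $M\le d$, Lemma 6 gives $\operatorname{wd}(g_c)\ge M$.

Adding one layer with $N=1$ gives order at least $\min\{M+1,d+1\}=m$. The new combination has $m$ positive and $m$ negative terms, each with at most two targets. This matches Theorem 1(ii).

*Part 3.* We first show that
$$K\big(d,\,2\ell,\,(d+1)32^\ell\big)\ge\ell(d+1)\qquad(\ell\ge1).\tag{3}$$
Put $k=\ell d$ and $M=k4^\ell$. Take $\ell$ groups of $d$ independent uniform $\pm1$ roots, and let $s_b$ be the product of group $b$. For $i\in[M]$ and $b\in[\ell]$, add a child $x_{i,b}$ of group $b$ that equals $1$ with probability $1/(3+s_b)$. Let
$$c=\sum_{i=1}^M\prod_{b=1}^\ell([x_{i,b}]-3I),\qquad\text{so that}\qquad g_c=\sum_{i=1}^M\prod_{b=1}^\ell\big((3+s_b)x_{i,b}-3\big).$$
A summand whose bits are all $1$ equals $\prod_bs_b$. Every summand has absolute value at most $3^\ell$. So if $x$ has fewer than $k$ zeros, then
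$$g_c\prod_bs_b\ge M-(k-1)(1+3^\ell)>0.$$
Lemma 6 gives $\operatorname{wd}(g_c)\ge\ell d$.

Now add $\ell$ layers with $N=1$. By induction, after $b\le\ell$ layers we have $\operatorname{wd}\ge\ell d+b$ and $\operatorname{ord}\ge b(d+1)$. The final combination has at most $M4^\ell=\ell d\,16^\ell\le(d+1)32^\ell$ terms, each with at most $2\ell$ targets. This proves (3).

Let $\kappa=m/(d+1)$, for any $d\ge0$. If $\kappa\le1$, then $m\le\Lambda\le m/\ln2$, and part 2 applies. If $\kappa>1$, then bounds (i) and (iii) give $K\le2\Lambda$, because $4\kappa\le(1+\kappa)^2$. For the lower bound put $\ell=\min\{\lfloor r/2\rfloor,\lfloor\frac15\log_2\kappa\rfloor\}$. Part 2 and (3) give $K\ge(d+1)\max\{1,\ell\}$, while $\Lambda\le(d+1)(5\ell+6)$. Hence $K\ge\Lambda/11$.

Finally, all the mechanisms above can be taken rational, as noted in the proof of Lemma 5. Applying Lemma 7 to each untargeted node with more than two parents proves the last assertion. ∎

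## 4 Recovery from estimates and samples

In this section $p_i(a\mid w)\ge\gamma>0$ for all $i,a,w$. The mechanisms are known, and the sets $E_i$ are not.

We use the following result on noisy population recovery (De, Saks and Tang 2016, Theorem 1.1). Fix $\mu>0$. Let $f$ be an unknown distribution on at most $m$ strings in $\{0,1\}^L$. We observe independent draws from $f$, with each bit flipped independently with probability $(1-\mu)/2$. In time $\mathrm{poly}((m/\epsilon)^{O_\mu(1)},L)$ one can output, with high probability, a list containing every string of weight above $\epsilon$, together with the weight of each listed string to within $\epsilon$.

**Theorem 3.** Let $\pi$ be a $(d,r,m)$-mixture.

1. Suppose each marginal of order at most $(d+1)r$ is given with $\ell_1$ error at most $\eta$. With $\mathrm{poly}(n,m,q^{(d+1)r})$ operations one can compute $\hat\pi$ such that
$$\|\hat\pi-\pi\|_1\le3m^2(3/\gamma)^{r+1}\eta.$$
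2. Suppose every component has weight at least $\tau$. From independent samples of $P_{mix}$ one can find, with high probability, all components exactly and their weights to within $\epsilon$. For fixed $\gamma$, the time and sample size are $\mathrm{poly}(n,1/\tau,1/\epsilon)$, whatever $d$ and $r$ are.

**Proof.** For $a\in C_i$ let
$$\beta_i(a)=P_{mix}\left[\frac{\mathbf 1[x_i=a]}{p_i(a\mid x_{pa(i)})}\right].$$
Then $\beta_i(a)\ge\Pr[T_i=*]+\Pr[T_i=a]$, and $\beta_i(a)=\Pr[T_i=*]$ for $a\in E_i$. So if $e_i$ minimizes estimates of $\beta_i$ that are accurate to within $\delta$, then
$$\Pr[T_i=e_i]\le2\delta.\tag{4}$$

*Part 1.* Only nodes with at most $d$ parents are considered as targets. Choose $e_i$ for each of them, with $\delta=\eta/\gamma$. Let $\pi^\circ$ be $\pi$ with the components that force some $e_i$ deleted, without renormalizing. By (4), $\|\pi-\pi^\circ\|_1\le2m\eta/\gamma$. The given tables are therefore within $3m\eta/\gamma$ of the marginals of $P_{\pi^\circ}$.

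Define $\psi_{i,a}$ with $\{e_i\}$ in place of $E_i$, so that $|\psi_{i,a}|\le1/\gamma$. Let $u$ have at most $r$ targets and force no $e_i$. Applying (2) from the last target of $u$ to the first gives
$$F(u):=\sum_{t\succeq u}\pi^\circ(t)=P_{\pi^\circ}\Big[\prod_{i:\,u_i\ne *}\psi_{i,u_i}\Big].$$
So we can estimate $F(u)$ to within $\xi=3m\eta\gamma^{-r-1}$.

We search these strings as in frequent itemset mining. Start from the all-$*$ string and add targets in increasing node order. Keep and extend a string only if its estimate exceeds $\xi$. Let $\hat F$ equal the estimate on kept strings and zero elsewhere.

A kept string has $F>0$, so it lies below a component, and at most $m2^r$ strings are kept. Any other string has $F\le2\xi$, since $F$ cannot increase when targets are added. Hence $|\hat F-F|\le2\xi$ everywhere, and $\hat F=0$ wherever $F=0$.

Möbius inversion gives $\pi^\circ(t)=\sum_{u\succeq t}(-1)^{|u|-|t|}F(u)$. Define $\hat\pi$ by the same formula with $\hat F$. Then
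$$\|\hat\pi-\pi^\circ\|_1\le2\xi\sum_{u:\,F(u)>0}2^{|u|}\le2\xi m3^r=2m^2(3/\gamma)^{r+1}\eta.$$
Adding $\|\pi-\pi^\circ\|_1$ proves part 1.

*Part 2.* By Hoeffding's inequality, polynomially many samples estimate every $\beta_i(a)$ to within $\tau/3$ with high probability. Then (4) implies $e_i\in E_i$ for all $i$.

Encode the values in $C_i\setminus\{e_i\}$ by the unit vectors of $\{0,1\}^{|C_i|-1}$, and encode $*$ by the zero vector. Put $\mu=\gamma/2$. Let $B_z$ be the law of the code of $z$ after each bit is flipped independently with probability $(1-\mu)/2$. For $a\neq e_i$ we have, pointwise,
$$B_*\ge\frac{1-\mu}{1+\mu}B_a\ge(1-\gamma)B_a.$$

Given a sample $x$, generate one block of bits for each node, using fresh randomness. If $x_i=a\ne e_i$, draw the block from $B_a$. If $x_i=e_i$ and $x_{pa(i)}=w$, draw it from
$$\frac{B_*-\sum_{a\ne e_i}p_i(a\mid w)B_a}{p_i(e_i\mid w)}.$$
This measure has total mass one. It is nonnegative because $\sum_{a\ne e_i}p_i(a\mid w)\le1-\gamma$.

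Conditional on $T$ and on all earlier variables and blocks, block $i$ has law $B_{T_i}$. So the concatenated blocks are exactly the code of $T$ with independent bit flips. There are at most $1/\tau$ components and at most $n/\gamma$ bits. Run the algorithm of De, Saks and Tang with accuracy $\min\{\epsilon,\tau/3\}$, and keep the strings whose estimated weight exceeds $\tau/2$. ∎

## 5 Conclusion and future work

We determined the order of aggregate observations needed to separate multi-target interventions, exactly at both ends of the range of $m$ and up to an absolute constant in between. The exact value in the intermediate range remains open.

Our lower bounds concern the worst case. They hold under strict positivity, or under a bound on all in-degrees, and we have not proved them under both restrictions together. Theorem 3(1) uses order $(d+1)r$, which exceeds the bound in Theorem 1(i) by $d$. A comparable error bound at the optimal order would be useful.

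## Appendix A: Proofs from Section 2

**Proof of Lemma 1.** Whenever $p(a)>0$ we have $b(a)/p(a)\ge\beta$, with equality at $a=e$. ∎

**Proof of Lemma 2.** For each $v\in V$, choose $i$ with $v_i\notin\{*,u_i\}$. Require $X_i\in E_i$ if $u_i=*$, and $X_i=u_i$ otherwise. Let $A$ be the intersection of these requirements.

Under $P_v$ the requirement chosen for $v$ fails, because $X_i=v_i$ and $v_i\notin E_i\cup\{u_i\}$. Under $P_u$ each requirement has positive conditional probability given any values of the earlier variables, by Assumption 1. Hence $P_u(A)>0$. ∎

**Proof of Lemma 3.** *Part 1.* Choose a function $H$ of $x_S$ with $P_{c_a}[H]\ne0$. By (2), $P_c[H\psi_{j,a}]=P_{c_a}[H]\neq0$.

For the other parts we use a common reduction. The marginal of $P_c$ on the first $j-1$ variables is $P_{\bar c}$, where $\bar c=\sum_ac_a$. While $\bar c\ne0$, replace $c$ by $\bar c$. This increases neither the support size nor the number of targets. If we reach length zero, the empty set is a witness. Otherwise we stop with $c\ne0$ and $\bar c=0$. Then at least two slices are nonzero, so the current last node $j$ has at most $d$ parents.

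*Part 2.* Apply the reduction and induct on $r$. Some slice $c_a$ with $a\ne *$ is nonzero, and its strings have at most $r-1$ targets. For $r\ge2$, the induction hypothesis and part 1 finish the proof.

For $r=1$, each slice $c_a$ with $a\ne *$ is supported on the all-$*$ string, with some coefficient $\alpha(a)$. Since $\bar c=0$, so is $c_*$, with some coefficient $\beta$. The marginal of $P_c$ on $X_j$ is $\alpha(a)+\beta P(X_j=a)$, where $\alpha=0$ on $E_j$. If it vanished, summing over $E_j$ would give $\beta=0$, and then $\alpha=0$. So $\{j\}$ is a witness.

*Part 3.* Induct on $h$. For $h=0$, choose $u$ in the support with $|u|$ smallest, and apply Lemma 2 to the rest of the support. The event involves at most $s-1$ variables, and $P_c(A)=c(u)P_u(A)\ne0$.

For $h\ge1$, apply the reduction. Some nonzero slice has support of size at most $s/2$. Use the induction hypothesis on this slice, followed by part 1.

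All these steps only add, slice and compare the listed strings, so they take polynomial time. ∎

## Appendix B: Proofs from Section 3

**Proof of Lemma 4.** Stiemke's theorem states that if a subspace of $\mathbb R^D$ contains no nonzero nonnegative vector, then it is orthogonal to a strictly positive vector. Apply it to the subspace $\{hg:\deg h<k\}$. We obtain $f>0$ such that $\nu=fg$ annihilates every polynomial of degree less than $k$. Thus $\operatorname{ord}(\nu)\ge k$, and $\nu$ has the sign pattern of $g$. ∎

**Proof of Lemma 5.** *The construction.* Denote the old variables by $y$. Choose $f(y)>0$ with $\operatorname{ord}(fP_c)=\operatorname{wd}(g_c)$, scaled so that $f\le1$.

For $i\in[N]$, add a block $v_i$ of $d$ nodes with values $\pm1$, and let $\sigma_i$ be their product. Add a node $x_i$ with parents $v_i$ and mechanism
$$p(0\mid v_i)=\tfrac12(1+\rho\sigma_i),$$
where $\rho\in(0,1)$ will be chosen close to $1$. Define the signed measure $\zeta(v_i)=2^{-d}(1-\sigma_i/\rho)$. It has total mass one, and
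$$\zeta(v_i)\,p(0\mid v_i)=2^{-d-1}(\rho-1/\rho)\,\sigma_i.\tag{5}$$
Write $\zeta_N(v)=\prod_i\zeta(v_i)$, and give $v=(v_1,\dots,v_N)$ the conditional law
$$Q(v\mid y)=f(y)\,2^{-Nd}+(1-f(y))\,\zeta_N(v).$$
This has total mass one. As $\rho\to1$, $\zeta_N$ tends to a nonnegative measure, so $Q>0$ for $\rho$ close enough to $1$. Fix such a $\rho$ that also satisfies $\eta:=(1-\rho)/2<1/N$. By the chain rule, $Q$ is realized by positive mechanisms in which each node of $v$ has $y$ and the earlier nodes of $v$ as parents.

If the old mechanisms and $c$ are rational, the new mechanisms can be taken rational too. Indeed, $\rho$ can be rational, and $f$ need only satisfy rational linear equations and inequalities.

*The bound on ord.* We have $\mathbf 1[x_i=1]-p(x_i\mid v_i)=p(0\mid v_i)(2x_i-1)$. Hence $P_{c'}=P_c(y)\,Q(v\mid y)\,\Delta(x,v)$, where
$$\Delta(x,v)=\sum_{i=1}^Np(0\mid v_i)(2x_i-1)\prod_{l\ne i}p(x_l\mid v_l).$$
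Substituting for $Q$ gives
$$P_{c'}=(fP_c)\otimes\big((2^{-Nd}-\zeta_N)\Delta\big)+P_c\otimes(\zeta_N\Delta).$$
Since $\sum_x\Delta(x,v)=0$, the measure $(2^{-Nd}-\zeta_N)\Delta$ has order at least $1$. By (5), the $i$th term of $\zeta_N\Delta$ has the tensor factor $\sigma_i(2x_i-1)$. This is a parity of $d+1$ variables, so it has order $d+1$. The first inequality now follows from (1).

*The bound on wd.* We have $g_{c'}=g_c(y)\,G(x,v)$, where
$$G=\sum_i\frac{x_i}{p(1\mid v_i)}-N.$$
Taking tensor products and using (1) gives $\operatorname{wd}(g_{c'})\ge\operatorname{wd}(g_c)+\operatorname{wd}(G)$. The function $G$ takes both signs, so $\operatorname{wd}(G)\ge1$. This settles $N=1$.

Let $N=d+2\ge3$. Note that $p(1\mid v_i)$ is $\eta$ when $\sigma_i=1$ and $1-\eta$ when $\sigma_i=-1$. Since $\eta<1/N$, every $x$ other than the two constant vectors satisfies
$$G>0\ \text{ if all }\sigma_i=1,\qquad G<0\ \text{ if all }\sigma_i=-1.\tag{6}$$

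Let $h$ have degree at most $d$ and satisfy $hG\ge0$. Average $h$ uniformly over the $v$ with given products $\sigma=(\sigma_1,\dots,\sigma_N)$. A monomial survives only if it contains all or none of each block $v_i$. A whole block uses up the entire degree, so the average has the form
$$\bar h(x,\sigma)=a(x)+\sum_i\alpha_i\sigma_i,\qquad\deg a\le d,$$
with constants $\alpha_i$. Since $G$ depends only on $(x,\sigma)$, we still have $\bar hG\ge0$.

When $x$ is the $i$th unit vector, $G$ depends only on $\sigma_i$, and by (6) its sign is $\sigma_i$. So $\sigma_i\bar h(x,\sigma)\ge0$ for every $\sigma$. Adding this inequality for $\sigma$ and for $-\sigma$ cancels $a(x)$. Minimizing over $\sigma$ then gives
$$\alpha_i\ge\sum_{l\ne i}|\alpha_l|.$$
Summing over $i$ and using $N\ge3$ shows that every $\alpha_i$ is zero.

By (6), $a$ now vanishes except possibly at two points. A nonzero polynomial of degree at most $d$ on $\{0,1\}^N$ is nonzero at no fewer than $2^{N-d}=4$ points. Hence $\bar h=0$, and so $\sum_{x,v}hG=0$. As $hG\ge0$, it vanishes identically. Lemma 4 gives $\operatorname{wd}(G)\ge d+1$. ∎

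**Proof of Lemma 6.** Let $\deg h<k$ and $hg\ge0$. Fix $x$ with fewer than $k$ zeros. The terms of $\sum_uh(x,u)\prod_lu_l$ are nonnegative, and their sum is zero because $\deg h<L$. So $h(x,\cdot)=0$.

Now fix $u$ and expand $h(\cdot,u)$ in the variables $1-x_i$. It has degree less than $k$ and vanishes whenever fewer than $k$ of these variables equal one. By induction on the size of the monomial, all its coefficients vanish. So $h=0$, and Lemma 4 applies. ∎

**Proof of Lemma 7.** *Making $V$ deterministic.* Let $D$ be a common denominator for the mechanism of $V$. Add $k$ independent uniform roots with values in $\mathbb Z_D$. Make $V$ a function of its old parents and the sum of these roots, keeping its conditional law given the old parents. Under every $P_t$ with $c(t)\ne0$, any $k-1$ of the roots are uniform and independent of the old variables. So $\operatorname{ord}(P_c)\ge k$ still holds.

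We may thus assume $V=F(W_1,\dots,W_L)\in\mathbb F_2$, where the $W_i$ are its parents. From now on, "old" refers to this network.

*Computing $V$ in shares.* Let $\mathcal R$ be the $\mathbb F_2$-vector space with a basis vector $e_w$ for each tuple of values $w=(w_1,\dots,w_i)$, $0\le i\le L$. Choose linear maps $M_{i,a}$ with $M_{i,a}e_w=e_{(w,a)}$ for $w$ of length $i-1$. Choose a linear functional $\lambda$ with $\lambda(e_w)=F(w)$ for $w$ of length $L$.

Fix constants $Y_{0,b}\in\mathcal R$, for $b\in\mathbb Z_k$, whose sum is the basis vector of the empty tuple. For $i\in[L]$ and $b\in\mathbb Z_k$, add independent uniform roots $R_{i,b}\in\mathcal R$ and compute
$$Y_{i,b}=M_{i,W_i}Y_{i-1,b}+R_{i,b}+R_{i,b+1}.$$
This takes three deterministic nodes with at most two parents each, which we call *cell* $(i,b)$. Cell $(L,b)$ also contains a node computing $\lambda(Y_{L,b})$.

By induction, $\sum_bY_{i,b}=e_{(W_1,\dots,W_i)}$. So a chain of partial sums of the bits $\lambda(Y_{L,b})$ ends in $F(W_1,\dots,W_L)$, and we let $V$ be the end of this chain. The law of the old variables under each $P_t$ is unchanged, and the roots $R_{i,b}$ are independent of them.

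*Marginals in the new network.* Fix a set $S$ of fewer than $k$ nodes. There is a $b^*$ such that $S$ avoids every cell $(i,b^*)$. Call step $i$ *seen* if $S$ meets a cell $(i,b)$ or contains a root $R_{i,b}$. Let $S'$ consist of:

- the old nodes in $S$;
- the nodes $W_i$ for the seen steps $i$;
- the node $V$, if $S$ contains a partial sum.

Then $|S'|\le|S|<k$.

Condition on all old variables. For $i=1,\dots,L$ in turn, generate the vector $(Y_{i,b})_{b\ne b^*}$ together with the nodes of $S$ belonging to step $i$. A seen step uses only $W_i$, the previous vector and fresh roots. At an unseen step the vector is uniform and independent of everything generated so far, because $(R_{i,b}+R_{i,b+1})_{b\ne b^*}$ is uniform. Finally, the last vector and $V$ determine $\lambda(Y_{L,b^*})$, and hence all the partial sums.

So the marginal of $P_t$ on $S$ is obtained from its marginal on $S'$ by a stochastic map that does not depend on $t$. The marginal of $P_c$ on $S'$ is zero, and therefore so is its marginal on $S$. ∎
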